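# Eliminating Regular Expressions from Epistemic Halpern-Shoham Logic with Finite Monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic EHS⁺ labels the intervals of an interpreted system by regular expressions, whereas its predecessor EHS labels them by their endpoints. We ask when a regular label can be replaced by a formula over endpoint labels, if a deterministic finite monitor may be added to the system. For systems without deadlocks we answer this for every set of temporal modalities, and only three cases arise. With $B$ or $\bar O$ every label can be replaced, at modal depth two and with a monitor of polynomially many bits. In each of the other two cases the replaceable labels are those avoiding one forbidden pattern, and recognising them is PSPACE-complete. If instead each agent is monitored separately, replaceability is undecidable for every fragment without common knowledge, already for two agents and a parity label.

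## 1 Introduction

Model checking against an interval logic begins with a choice that point-based logics do not face. A system has finitely many configurations but infinitely many intervals, and one must say by finite means which intervals carry which variables.

**Three labellings.** Three choices have been studied for the logic HS of Halpern and Shoham [7] and its epistemic extensions. In EHS [10] a label depends on the two endpoints of an interval. Under homogeneity [14] it holds on an interval when it holds at all its points. Lomuscio and Michaliszyn [11] generalised both in the logic EHS⁺, where a label is a regular expression over configurations. Their motivating example is a single printing job, which neither earlier labelling describes.

That comparison keeps the system fixed. In verification, however, it is routine to add auxiliary variables that record part of the history without affecting the behaviour. It is natural to ask whether regular expressions are still needed once such a *monitor* is allowed. The monitor cannot simply run an automaton for the expression, because it does not know where the interval of interest begins.

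**Contribution.** We determine, for each set of temporal modalities, which regular labels can be rewritten as formulas over endpoint labels of a monitored system. Systems are assumed to have no deadlocks. The $2^{14}$ fragments fall into three classes (Theorem 2).

- Fragments containing $B$ or $\bar O$ rewrite every label. For an expression of size $n$, modal depth two and a monitor of $O(n^6)$ bits suffice (Theorem 1).
- The other fragments containing $D$, $E$ or $O$ rewrite exactly the labels without a pattern that we call a *race*. These are also exactly the Boolean combinations of the two earlier kinds of label, over a monitored system and with a test for point intervals.
- The remaining fragments rewrite exactly the labels without a pattern that we call a *drift*.

Both patterns are PSPACE-complete to detect (Theorem 3). We then consider monitors that each see the local states of one agent only. Here the question is undecidable for every fragment without common knowledge (Theorem 4).

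**Related work.** Bozzelli et al. [3] study the complexity of model checking HS with regular expressions. We know of no earlier comparison of the three labellings up to monitoring.

The closest ideas come from semigroup theory. Le Saëc, Pin and Weil [9] cover every finite semigroup by one whose right stabilisers satisfy $x^2=x$ and $xyx=xy$. Colcombet [5] uses deterministic factorisations to make regular relations on trees first-order after a relabelling. The bare existence of a $B$-formula in Theorem 1 should be regarded as a form of these results. Bojańczyk and Parys [2] answer infix queries in time polynomial in a nondeterministic automaton, after preprocessing the whole word. Our annotation has polynomial size and is produced deterministically from left to right. Its analysis uses a theorem of Jecker [8].

Della Monica et al. [6] mark the endpoints of minimal intervals with fresh letters to normalise $BE$ formulas under homogeneity. Lemma 4 below is a deterministic relative of that idea.

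Decisions based on the final states of local finite-state observers are known to lead to undecidable problems. See Yin [18], who also shows two agents the two sides of a rewriting step, and the undecidability of separating automatic relations by recognisable ones [19]. These results are close to the modality-free case of Theorem 4. Our formulas may also inspect the joint run at every point and use knowledge operators. To cover them we use Slobodskoi's theorem [16], a fibre product in the manner of Mihailova [13], and the known device of testing a word by a central involution (compare [17]).

## 2 Interpreted systems with monitors

An interpreted system with regular labelling (ISRL) [11] has agents $0,\dots,m$ with finite sets $L_i$ of local states. Its protocols and local transitions induce a relation $t^G$ on the configurations $L_0\times\dots\times L_m$, one of which is initial. Each variable $p$ has a regular expression $\lambda(p)$ over configurations.

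Any relation on configurations can serve as $t^G$. Let each agent's action announce its current and next local state, and allow exactly the joint actions that announce a pair in the relation. We therefore describe systems directly by $t^G$.

Let $G$ be the set of reachable configurations. **We assume throughout that each of them has a successor.** A *path* is a nonempty word over $G$ whose consecutive letters are related by $t^G$. A *state* is a path from the initial configuration. The states form a tree under the prefix order $\le$, and $g(x)$ is the last letter of the state $x$.

An *interval* is a pair $[x,y]$ with $x\le y$. Its word $g[x,y]$ lists the configurations from $x$ to $y$ inclusive. We write $l_i(w)$ for the projection of a word $w$ to the local states of agent $i$.

**Definition 1.** A *monitor* is a complete deterministic finite automaton over $G$, without accepting states. For a state $x$, the *extended configuration* $\mu(x)$ consists of $g(x)$ and the state of the monitor after reading $x$.

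An *endpoint variable* is one whose truth at $[x,y]$ depends only on $(\mu(x),\mu(y))$. A *homogeneous variable* is given by a set $Z$, and holds at $[x,y]$ iff $\mu(z)\in Z$ for all $x\le z\le y$.

We write $\mathit{start}_Z$ and $\mathit{end}_Z$ for the endpoint variables "$\mu(x)\in Z$" and "$\mu(y)\in Z$". Finitely many monitors can be combined into one by taking their product.

A monitor can be added to the system as a fresh agent. Being complete and deterministic, it changes neither the tree of states nor what the old agents can distinguish.

**Example 1.** The running example of [11] has transitions $g_1\to g_2$, $g_2\to g_1$, $g_2\to g_3$ and $g_3\to g_1$. Consider three variables on it. The variable $p_1$ says that $g_3$ occurs an even number of times, while
$$\lambda(p_2)=g_1(g_1+g_2)^*g_3,\qquad \lambda(p_3)=g_1g_2g_1G^*.$$
Let a monitor count occurrences of $g_3$ modulo two. Then $p_1$ is an endpoint variable. The variable $p_2$ holds iff the interval starts in $g_1$, ends in $g_3$, and does not contain $g_3$ with both values of the counter. This is a Boolean combination of endpoint and homogeneous variables. We shall see that no monitor gives such a description of $p_3$.

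## 3 The logic EHS⁺ and its fragments

Formulas are given by
$$\varphi::= pi\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid C_\Gamma\varphi\mid\langle X\rangle\varphi .$$
The atom $pi$ holds at $[x,y]$ iff $x=y$, and $p$ holds iff $g[x,y]$ matches $\lambda(p)$. The operator $K_i$ quantifies universally over the intervals whose words have the same projection $l_i$. The operator $C_\Gamma$ does so for the transitive closure of the union of these relations over $i\in\Gamma$.

The formula $\langle X\rangle\varphi$ holds at $[x,y]$ iff $\varphi$ holds at some interval $[x',y']$ as in the table.

| $X$ | Condition on $[x',y']$ |
|---|---|
| $A$ | $x'=y$ |
| $B$ | $x'=x$ and $y'<y$ |
| $D$ | $x<x'$ and $y'<y$ |
| $E$ | $x<x'$ and $y'=y$ |
| $L$ | $y<x'$ |
| $N$ | $x'$ is a child of $y$ |
| $O$ | $x<x'<y<y'$ |

The set $\mathbb{HS}$ consists of these seven relations and their inverses $\bar X$. As usual, $[X]$ abbreviates $\neg\langle X\rangle\neg$. We read $O$ as in Allen [1] and in the drawing in [11], so the two intervals must overlap.

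**Definition 2.** Let $F$ be a set of modalities. An *$F$-formula* over a monitor is built from $pi$ and endpoint variables using Boolean connectives and modalities in $F$. A variable $p$ of an ISRL is *$F$-eliminable* if some $F$-formula over some monitor holds at exactly the same intervals as $p$.

Such a formula can be substituted for $p$ in any specification, including under $K_i$ and $C_\Gamma$. Eliminating all variables gives an equivalent model checking instance over an endpoint-based system.

**Definition 3.** A set of intervals, or a variable, is *flat* if it is defined by a Boolean combination of $pi$, endpoint variables and homogeneous variables over some monitor.

## 4 Expressive power

We first show that one modality can do all the work of the regular expressions.

**Theorem 1.** Let $X$ be $B$ or $\bar O$. Every variable $p$ of an ISRL is $\{X\}$-eliminable. If $\lambda(p)$ has size $n$, this can be done with a monitor whose states have $O(n^6)$ bits, and a formula of modal depth two with $n^{O(1)}$ distinct subformulas.

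The monitor cuts each run into blocks on polynomially many levels. The formula reads the monitor at the first two cuts of each level inside the interval. All proofs are in the appendices.

For the other fragments there are two obstacles. Let $W$ be the language of $\lambda(p)$. A *loop before* a path $v$ is a path $\alpha$ with the same first letter as $v$, such that $\alpha v$ is a path.

**Definition 4.** A *race* for $p$ is a path $v$ with two loops $\alpha,\beta$ before it such that
$$\alpha\{\alpha,\beta\}^*v\subseteq W\qquad\text{and}\qquad \beta\{\alpha,\beta\}^*v\cap W=\emptyset .$$
A *drift* for $p$ is a path $v$ of length at least two with a loop $\alpha$ before it such that, for every $k\ge1$, exactly one of $v$ and $\alpha^kv$ is in $W$.

In a race the label depends on which of two repeatable behaviours comes first. In a drift it depends on whether a repeatable behaviour has been put in front of the interval at all.

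**Theorem 2.** Let $F\subseteq\mathbb{HS}$, and let $p$ be a variable of an ISRL without deadlocks.

1. If $F$ contains $B$ or $\bar O$, then $p$ is $F$-eliminable.
2. If $F$ contains neither of these but contains $D$, $E$ or $O$, then $p$ is $F$-eliminable iff it is flat, iff it has no race.
3. If $F$ contains none of $B,\bar O,D,E,O$, then $p$ is $F$-eliminable iff it is $\emptyset$-eliminable, iff it has no drift.

The three classes differ already in Example 1. The flat variable $p_2$ has the drift $\alpha=v=g_1g_2g_3$. The variable $p_3$ has the race $\alpha=g_1g_2$, $\beta=g_1g_2g_3$, $v=g_1$.

In particular, $B$ alone eliminates strictly more than all twelve modalities other than $B$ and $\bar O$ together. The usual symmetry between $B$ and $E$ fails because a monitor reads a run forwards.

The modal depth in Theorem 1 is optimal, and the number of bits is optimal up to a polynomial.

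**Proposition 1.** A variable with a race cannot be eliminated by an $\mathbb{HS}$-formula of modal depth at most one. There are expressions of size at most $n$ whose elimination by an $\mathbb{HS}$-formula of any depth requires $2^{\Omega(\sqrt n)}$ monitor states.

Theorem 1 also transfers upper bounds from homogeneous to regular labellings. For example, the bound given in [3] for checking a $BE$ formula with regular expressions on all initial intervals is non-elementary. Combining Theorem 1 with [6] improves it.

**Corollary 1.** Given an ISRL and an EHS⁺ formula whose only modalities are $B$, $D$ and $E$, one can decide in elementary time whether it holds at all intervals that start in the initial state.

## 5 The elimination problem

**Definition 5.** The *elimination problem for $F$* asks, given an ISRL and a variable $p$, whether $p$ is $F$-eliminable.

**Theorem 3.** For every $F\subseteq\mathbb{HS}$ containing neither $B$ nor $\bar O$, the elimination problem is PSPACE-complete.

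So far the monitor has seen the whole configuration. In a multi-agent system one may only be able to instrument the agents separately. Call a monitor *local* if it is a product of automata, one for each agent $i$, where the $i$-th automaton reads only the local states of $i$. A variable is *locally $F$-eliminable* if it is $F$-eliminable with a local monitor. Endpoint variables may still refer to the whole extended configuration.

**Theorem 4.** Let $F\subseteq\mathbb{HS}\cup\{K_0,K_1\}$. Given an ISRL with two agents $0,1$ and a configuration $r$, it is undecidable whether the variable "$r$ occurs an even number of times" is locally $F$-eliminable.

A central monitor with two states eliminates this variable without any modality. In the systems we construct, local monitors eliminate it exactly when a given element of a finitely presented group survives in some finite quotient.

## 6 Conclusions and Future Work

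With a central monitor, regular labels add no expressive power to a fragment containing $B$ or $\bar O$. For every other temporal fragment, the labels that cannot be eliminated are described by one decidable pattern. With local monitors, no decidable description exists for any fragment without common knowledge.

Some questions remain. The best number of monitor bits lies between $\Omega(\sqrt n)$ and $O(n^6)$. The formula of Theorem 1 is polynomial when equal subformulas are shared, and we do not know whether sharing is needed. We have also not classified centrally monitored fragments in which the eliminating formula itself uses epistemic modalities.

## A Proof of Theorem 1

Take a nondeterministic automaton for $\lambda(p)$ with $d=O(n)$ states and no $\epsilon$-transitions. Let $S$ be the monoid of all $d\times d$ Boolean matrices, and let $h:G^*\to S$ be the transition morphism. Membership of $w$ in $W$ can be read off $h(w)$.

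Write $s\preceq t$ if $s\in StS$, and $s\prec t$ if moreover $t\not\preceq s$. We use two known facts.

- In a finite monoid, $s\in St$ and $t\notin Ss$ imply $s\prec t$ (stability, see [15]).
- A $\prec$-chain of idempotents in $S$ has at most $\ell=(d^2+d+2)/2$ elements [8, Theorem 2].

The condition $s\in St$ can be tested in polynomial time. Put $U_{ij}=1$ iff row $j$ of $t$ is contained in row $i$ of $s$. Then $U$ is the largest matrix with $Ut\le s$ entrywise. So $s\in St$ iff $Ut=s$.

**The monitor.** We define *$k$-cuts* and matrices $P_k(z)$ by recursion along each branch.

- $P_k(z)$ is the image under $h$ of the stretch that ends at $z$ and starts just after the last $k$-cut strictly before $z$. If there is no such cut, the stretch starts at the root.
- Every state is a $0$-cut.
- A state $z$ is a $(k+1)$-cut iff it is a $k$-cut and $P_k(z)\notin S\,P_{k+1}(z)$.

When $z$ is a $k$-cut, the stretch defining $P_k(z)$ is called a *$k$-block*. A $(k+1)$-block $c$ is a concatenation of $k$-blocks. There are at least two of them, since otherwise $P_k=P_{k+1}$ at its end. If $b$ is the last of them, then $h(c)\in Sh(b)$ and $h(b)\notin Sh(c)$, so
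$$h(c)\prec h(b).\tag{1}$$

**Lemma 1.** There are no $\kappa$-cuts for $\kappa=(\ell+1)(d^2+1)$.

*Proof.* A $(k+d^2+1)$-block $c$ is a concatenation $c_1\cdots c_t$ of $t\ge 2^{d^2}=|S|$ blocks of level $k+1$. Hence $h(c_1\cdots c_i)=h(c_1\cdots c_j)$ for some $0\le i<j\le t$.

Let $e$ be the idempotent power of $h(c_{i+1}\cdots c_j)$. Then $h(c_1\cdots c_i)\,e=h(c_1\cdots c_i)$, so $h(c)\preceq e\preceq h(c_j)$. By (1) there is a $k$-block $b$ with $h(c)\preceq e\prec h(b)$.

Starting from a $\kappa$-block, we can apply this step $\ell+1$ times. This gives a $\prec$-chain of $\ell+1$ idempotents, a contradiction. ∎

For each $k\le\kappa$ the monitor stores $P_k(z)$, whether $z$ is a $k$-cut, and the parity of the number of $k$-cuts so far. These data can be updated from one state to the next. They take $O(\kappa d^2)=O(n^6)$ bits.

**Lemma 2.** Let $a_k$ and $b_k$ be the first and second $k$-cut in $[x,y]$, where they exist. The matrix $h(g[x,y])$ can be computed in time $n^{O(1)}$ from the monitor states at $y$ and at the existing $a_k$ and $b_k$.

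*Proof.* Whenever $a_k$ exists, let $z_k$ be $a_{k+1}$ if that exists, and $y$ otherwise. Let $T_k$ be the image of the stretch after $a_k$ up to and including $z_k$. Since $a_0=x$ and $a_\kappa$ does not exist,
$$h(g[x,y])=P_0(a_0)\,T_0T_1\cdots,$$
with at most $\kappa$ factors $T_k$. Each is given by the first applicable case below.

*Case 1.* $a_k$ is a $(k+1)$-cut. Then $z_k=a_k$ and $T_k=1$.

*Case 2.* $b_k$ does not exist. Then $z_k=y$. If $y$ is a $k$-cut, then $y=a_k$ and $T_k=1$. Otherwise $T_k=P_k(y)$.

*Case 3.* $b_k$ is a $(k+1)$-cut. Then $z_k=b_k$ and $T_k=P_k(b_k)$.

*Case 4.* $b_k$ is not a $(k+1)$-cut. Compute $U$ with $P_k(b_k)=UP_{k+1}(b_k)$. Let $s$ be the image of the stretch after $b_k$ up to $z_k$. No state $z$ with $b_k\le z<z_k$ is a $(k+1)$-cut. Therefore
$$T_k=P_k(b_k)\,s=UP_{k+1}(b_k)\,s=UP_{k+1}(z_k).\qquad∎$$

**The formula.** For sets $Z'\subseteq Z$ of extended configurations, let $\mathit{first}(Z,Z')$ say that the interval visits $Z$ and that its first visit is in $Z'$.

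The state $b_k$ is the first $k$-cut whose stored parity differs from that of $a_k$. So the existence of $a_k$ and $b_k$, and each bit stored there, are constant-size Boolean combinations of statements $\mathit{first}(Z,Z')$. The bits at $y$ are endpoint variables. By Lemma 2, a Boolean circuit of polynomial size computes $p$ from these inputs. It remains to express $\mathit{first}(Z,Z')$ at depth two.

With $B$, it is $\theta\vee\langle B\rangle\theta$, where $\theta=\mathit{end}_{Z'}\wedge\neg\langle B\rangle\mathit{end}_Z$.

With $\bar O$, let the monitor also store the depth of the current state $y$, capped at two, and $h(g[x,y])$ for the states $x\le y$ of depth zero and one. An endpoint variable then handles the intervals starting at those depths.

On an interval not starting at the root, $\langle\bar O\rangle\mathit{end}_Z$ says that $Z$ is visited strictly inside. Put
$$\theta'=\neg\mathit{start}_{\mathrm{root}}\wedge\mathit{end}_{Z'}\wedge\neg\langle\bar O\rangle\mathit{end}_Z .$$
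Let $x$ have depth at least two. Then $\langle\bar O\rangle\theta'$ holds at $[x,y]$ iff the first visit to $Z$ lies strictly inside $[x,y]$ and is in $Z'$. Indeed, any witness has $x$ strictly inside it, so it ends at that first visit. Conversely, one can take the witness that starts at the parent of $x$. Thus $\mathit{first}(Z,Z')$ is
$$\mathit{start}_{Z'}\vee\langle\bar O\rangle\theta'\vee(\neg\mathit{start}_Z\wedge\theta').$$
This proves Theorem 1. ∎

## B Proof of Theorem 2

Part 1 is Theorem 1. For the other parts we first reduce each fragment to a class defined without modalities, and then characterise the two classes. We keep the morphism $h$ from Appendix A.

The *code* of $[x,y]$ is the word $u\#w$ with $w=g[x,y]$ and $uw=y$. A set of intervals is *regular* if its codes form a regular language.

**Lemma 3.** A formula without $C_\Gamma$ whose variables define regular sets defines a regular set.

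*Proof.* The relations $B,\bar B,E,\bar E$ truncate a code, extend it, or move its marker. They are rational transductions, so their modalities preserve regularity.

The other relations are compositions of these and of tests. Writing $X^?$ for "$X$ or stay", we have
$$A=E^?;pi;\bar B^?,\qquad D=B;E,\qquad O=E;\neg pi;\bar B,$$
$$L=A;\neg pi;A,\qquad N=A;(\neg pi\wedge[B]pi);A.$$
Inverting these compositions gives the inverse relations.

Finally, $K_i\psi$ holds at $u\#w$ iff $l_i(w)$ is outside $\{l_i(w'):u'\#w'\text{ is a code falsifying }\psi\}$. This language is regular by induction. ∎

**Lists of ancestors.** We use the following construction twice. Let $\tau(x,y)$, for $x\le y$, take at most $t$ values. Suppose that a monitor computes $\tau(y,y)$, and that $\tau(x,y)$ and $g(y')$ determine $\tau(x,y')$ for each child $y'$ of $y$.

Call $x$ *earliest at $y$* if it is the least state $x\le y$ with its value of $\tau(\cdot,y)$, and *latest at $y$* if it is the greatest. Equal values stay equal as $y$ advances. So a state that is earliest (latest) at $y$ is earliest (latest) at every state between itself and $y$.

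A monitor can therefore keep the ordered list of the earliest states, or of the latest ones, with their values. At each step it updates the values, appends the new state, and keeps only the first (last) entry with each value. The list has at most $t$ entries.

The monitor also gives each new state a *name*: the least number in $\{0,\dots,t\}$ not used in the list held at its parent. It stores the name of the current state and those of the listed states. By construction,
$$\text{if $x$ is listed at $y$, then no $z$ with $x<z\le y$ has the name of $x$.}\tag{2}$$

Call a set $R$ of intervals *left-closed* if $[z,y]\in R$ and $x\le z$ imply $[x,y]\in R$.

**Lemma 4.** Every regular left-closed set $R$ is flat.

*Proof.* Let $\tau(x,y)$ be the state reached on the code of $[x,y]$ by a deterministic automaton for $R$. List the latest states. If no entry at $y$ has an accepting value, then no interval ending at $y$ is in $R$.

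Otherwise, the last accepting entry is the greatest $z$ with $[z,y]\in R$. Its name is determined by $\mu(y)$. Now $[x,y]\in R$ iff $x\le z$. By (2), this holds iff that name occurs in $[x,y]$, which is the negation of a homogeneous variable. ∎

The *profile* of $[x,y]$ consists of the truth value of $pi$, the pair $(\mu(x),\mu(y))$, and the set $\{\mu(z):x\le z\le y\}$. A set is flat iff, for some monitor, membership depends only on the profile.

**Lemma 5.** For $F$ as in part 2, the $F$-formulas over monitors define exactly the flat sets. For $F$ as in part 3, they define the same sets as the $\emptyset$-formulas.

*Proof.* All sets that occur are regular by Lemma 3. We show that both classes are closed under the relevant modalities, enlarging the monitor when needed.

*Case 1: $A,L,N$ and their inverses.* The truth of $\langle X\rangle\psi$ is a regular property of one endpoint, which a monitor can record.

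*Case 2: $\bar B$.* The profile of a right extension of $[x,y]$ is determined by the profile of $[x,y]$ and the appended word. Its pair of endpoint values is determined by $(\mu(x),\mu(y))$ and that word. The words that can be appended depend only on $g(y)$. So both classes are preserved.

*Case 3: $\bar E$ and $\bar D$.* The complement of $\langle\bar E\rangle\psi$ is left-closed, hence flat. If $\psi$ is an $\emptyset$-formula, then $\langle\bar E\rangle\psi$ depends only on $\mu(y)$ and on $\{\mu(x'):x'<x\}$, which a monitor can record at $x$. For $\bar D$ use $\bar D=\bar E;\bar B$.

*Case 4: $D,E,O$, for flat sets.* The set defined by $\langle X\rangle\psi$ is left-closed, hence flat.

Conversely, let $X\in\{D,E,O\}$. The formula $\mathit{start}_Z\vee\mathit{end}_Z\vee\langle X\rangle\mathit{start}_Z$ says that the interval visits $Z$. For $O$ this uses the absence of deadlocks. So each of these modalities defines all homogeneous variables. ∎

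**Lemma 6.** The following are equivalent.

(a) $p$ is flat.

(b) $p$ has no race.

(c) There is no path $v$ with loops $\alpha,\beta$ before it such that
$$h(\alpha v)=h(\alpha\beta v)=h(v),\qquad h(\beta\beta v)=h(\beta v),\qquad v\in W,\qquad \beta v\notin W.$$

*Proof.* (a)⇒(b). Take a race and any monitor. Choose $u\in G^*$ such that $uv$ is a state. The words $\alpha$ and $\beta$ act on the finite set of monitor states. Extend $u$ by a word of $\{\alpha,\beta\}^*$ so that the monitor state $q$ after $u$ lies in a bottom strongly connected component of this action.

Then some $\alpha'\in\alpha\{\alpha,\beta\}^*$ and some $\beta'\in\beta\{\alpha,\beta\}^*$ both lead from $q$ back to $q$. The intervals with codes $u\#\alpha'\beta'v$ and $u\#\beta'\alpha'v$ have the same profile. Only the first satisfies $p$, so $p$ is not flat.

(b)⇒(c). Under the displayed equalities, left multiplication by $h(\alpha)$ sends both $h(v)$ and $h(\beta v)$ to $h(v)$. Left multiplication by $h(\beta)$ sends both to $h(\beta v)$. So $\alpha,\beta,v$ would be a race.

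(c)⇒(a). For a path $w$, let $\sigma(w)$ consist of its first letter and $h(w)$. Whether $uw$ is a path, and the value $\sigma(uw)$, depend only on $u$ and $\sigma(w)$. Say that $\sigma(w)$ *leads to* $\sigma(uw)$ whenever $u\in G^*$ and $uw$ is a path. This is a preorder, and we call its equivalence classes *components*.

*Claim.* Let $w,w'$ be paths with the same first letter, and let $uw$ be a path with $h(uw)=h(uw')$. If $\sigma(w)$, $\sigma(w')$ and $\sigma(uw)$ lie in one component, then $w\in W$ iff $w'\in W$.

Suppose not. Then $u$ is nonempty and $\sigma(uw)=\sigma(uw')$. By symmetry assume $w\in W$ and $w'\notin W$. There are $a,b\in G^*$ such that $auw$ and $buw$ are paths with $\sigma(auw)=\sigma(w)$ and $\sigma(buw)=\sigma(w')$. So $\alpha=au$ and $\beta=bu$ are loops before $w$.

Left multiplication by $h(\alpha)$ sends both $h(w)$ and $h(w')$ to $h(w)$. Left multiplication by $h(\beta)$ sends both to $h(w')$. With $v=w$ this contradicts (c), which proves the claim.

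Now consider an interval $[x,y]$. Let $C$ be the component of $\sigma(g[x,y])$, and let $z$ be the least state with $z\le y$ and $\sigma(g[z,y])\in C$. Then $z\le x$, and we write $g[z,y]=u\,g[x,y]$. The truth of $p$ at $[x,y]$ is determined by
$$C,\qquad g(x),\qquad h(u),\qquad h(g[z,y]).\tag{3}$$
Indeed, suppose two intervals with words $w,w'$ and corresponding prefixes $u,u'$ share these data. Then $h(uw')=h(u'w')=h(uw)$, and the claim applies.

It remains to obtain (3) from a profile. For each value $s$, the set of intervals $[x,y]$ such that $s$ leads to $\sigma(g[x,y])$ is regular and left-closed. These sets are flat by Lemma 4, and together they determine $C$.

Add a monitor that lists the earliest states for $\tau(x,y)=\sigma(g[x,y])$. With each entry it also stores the $h$-image of the stretch from that entry up to, but excluding, the current state.

The state $z$ is the first entry at $y$ whose value lies in $C$. So $C$ and $\mu(y)$ give its name and $h(g[z,y])$. The state $z$ is also listed at $x$, where by (2) its name identifies it. So $\mu(x)$ gives $h(u)$. ∎

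**Lemma 7.** The variable $p$ is $\emptyset$-eliminable iff it has no drift.

*Proof.* Take a drift and any monitor. Choose $u\in G^*$ such that $uv$ is a state. For some $j\ge0$ and $k\ge1$, the monitor is in the same state after $u\alpha^j$ and after $u\alpha^{j+k}$. The intervals with codes $u\alpha^j\#v$ and $u\alpha^j\#\alpha^kv$ are not points, and they agree on all endpoint variables. They disagree on $p$, so $p$ is not $\emptyset$-eliminable.

Conversely, suppose there is no drift. Let $w,w'$ be paths of length at least two with the same first letter. Let $uw$ be a path whose first letter lies in the same strongly connected component of $(G,t^G)$ as that of $w$. We claim that $h(uw)=h(uw')$ implies that $w\in W$ iff $w'\in W$.

This is clear if $u$ is empty. Otherwise there is a loop $\alpha$ before $w$ that ends with $u$. By taking a power we may assume that $h(\alpha)$ is idempotent. Then all the words $\alpha^kw$ and $\alpha^kw'$ with $k\ge1$ have the same image. If $w$ and $w'$ disagreed on $W$, one of them would form a drift with $\alpha$. This proves the claim.

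For $x<y$, let $z$ be the least state $z\le x$ whose configuration is in the strongly connected component of $g(x)$. Write $g[z,y]=u\,g[x,y]$. By the claim, $g(x)$, $h(u)$ and $h(g[z,y])$ determine $p$ at $[x,y]$.

Use the list of earliest states from Lemma 6. No proper ancestor of $z$ has configuration $g(z)$, so $z$ is listed at both $x$ and $y$. In both lists it is the first entry whose configuration is in the component of $g(x)$. Hence $(\mu(x),\mu(y))$ determines $p$ on non-point intervals. On point intervals $g(x)$ does. ∎

Parts 2 and 3 of Theorem 2 follow from Lemmas 5, 6 and 7. ∎

## C Proof of Theorem 3

By Theorem 2, for the upper bound it suffices to detect races and drifts. A race exists iff condition (c) of Lemma 6 fails. A drift exists iff there is a path $v$ of length at least two, with a loop $\alpha$ before it, such that $h(\alpha)$ is idempotent and exactly one of $v$ and $\alpha v$ is in $W$. To see this, replace the loop of a drift by a suitable power.

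In both cases we guess a reachable configuration and then guess the paths letter by letter. We keep only their first and last letters, their matrices, and whether $|v|\ge2$. The relation $t^G$ can be tested in polynomial space. By Savitch's theorem the problem is in PSPACE.

For the lower bound we reduce from universality of a regular expression $e$ over $\{a,b\}$, which is PSPACE-complete [12]. Take $G=\{a,b,c,d\}$ with all transitions, and
$$\lambda(p)=(a+b+c)G^*+d(a+b)^*+d(a+b)^*cG^*+d\,e\,d\,G^*.$$
The nonempty words not matching $\lambda(p)$ are those beginning with $dud$ for some $u\in\{a,b\}^*$ that does not match $e$.

If $e$ is universal, then $p$ holds everywhere and is $F$-eliminable. Otherwise such a $u$ gives the race $\alpha=dc$, $\beta=du$, $v=d$. Then $p$ is not flat, so by Lemma 5 it is not $F$-eliminable. ∎

## D Proof of Theorem 4

We first show that a formula cannot count repetitions of a word that is idempotent from the point of view of each agent.

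**Lemma 8.** Let $\varphi$ be a formula without $C_\Gamma$ over the endpoint variables of a local monitor. There are morphisms $\eta_i$ from $L_i^*$ to finite monoids, and a number $\nu\ge2$, with the following property. Let $\alpha\in G^+$ be such that $\eta_i(l_i(\alpha))$ is idempotent for every agent $i$. Then for all words $c,c'$ over $G\cup\{\#\}$,
$$c\,\alpha^{\nu}c'\text{ is a code satisfying }\varphi\iff c\,\alpha^{\nu+1}c'\text{ is a code satisfying }\varphi.$$
If $\varphi$ has no epistemic modality, the $\eta_i$ can be taken to be the transition morphisms of the local automata.

*Proof.* The property survives increasing $\nu$ and replacing each $\eta_i$ by its product with another morphism. For $\nu\ge2$, one of the two words is a code iff the other is. We argue by induction on $\varphi$. Boolean connectives are immediate. By the proof of Lemma 3, the only temporal modalities to consider are $B,\bar B,E,\bar E$.

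*Case 1: $pi$ or an endpoint variable.* Take the transition morphisms and $\nu=2$. The two intervals agree on $pi$ and on the extended configurations at both endpoints.

*Case 2: $K_i\psi$.* By the proof of Lemma 3, truth at $u\#w$ is membership of $l_i(w)$ in a regular language. Let $\eta_i$ recognise this language, and take $\nu=2$.

*Case 3: $\langle\bar B\rangle\psi$.* Append the same word to both codes and apply the hypothesis for $\psi$.

*Case 4: $\langle X\rangle\psi$ with $X\in\{B,E,\bar E\}$.* If $\nu$ works for $\psi$, take $2\nu+1$. A witness is given by a gap between two letters, at which the code is truncated or to which the marker is moved. The gap splits at most one copy of $\alpha$.

Among $2\nu+1$ copies, at least $\nu$ consecutive ones therefore lie on one side of the gap. Among $2\nu+2$ copies, at least $\nu+1$ do. Add, respectively remove, one copy on that side. The new gap gives an $X$-related interval for the other code. Its code is unchanged if that side is discarded. Otherwise it satisfies $\psi$ by the hypothesis. ∎

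**The group.** Say that an element of a group *survives* if it is nontrivial in some finite quotient. By Slobodskoi's theorem [16], in the form of [4, Theorem 2.1], there is a finitely presented group $\Pi$ for which it is undecidable whether a given word $w$ survives.

Given $w$, form $\Delta$ by adding generators $a,b,z$ to $\Pi$, with relations saying that $z$ is central and
$$z^2=1,\qquad ab=ba,\qquad (waw^{-1})\,b=z\,b\,(waw^{-1}).$$

**Lemma 9.** The element $z$ survives in $\Delta$ iff $w$ survives in $\Pi$.

*Proof.* A homomorphism from $\Delta$ that kills $w$ also kills $z$, by the last two relations. This gives one direction.

Conversely, let $w\ne1$ in a finite quotient $Q$ of $\Pi$. We let $\Delta$ act on the finite set of pairs $(f,\varepsilon)$ with $f:Q\to\mathbb Z_2$ and $\varepsilon\in\mathbb Z_2$.

- $\Pi$ acts through $Q$ by $(qf)(j)=f(q^{-1}j)$, leaving $\varepsilon$ fixed.
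- $a$ flips $f(1)$.
- $b$ adds $f(w)$ to $\varepsilon$.
- $z$ flips $\varepsilon$.

Then $z$ is a nontrivial central involution. The elements $a$ and $b$ commute because $w\neq1$ in $Q$. The element $waw^{-1}$ flips $f(w)$, which gives the last relation. ∎

**The system.** Present $\Delta$ as a monoid by a finite alphabet $\Sigma\ni z$, which includes formal inverses, and finitely many relations $\rho=1$ with $\rho\in\Sigma^+$. Add a padding letter $o$. The *rules* are
$$so\to os\quad(s\in\Sigma),\qquad \rho\to o^{|\rho|}\quad(\text{one for each relation}).$$
For each rule $u_1\cdots u_k\to v_1\cdots v_k$ take fresh letters $v_1',\dots,v_k'$, and call $v'_j$ a *copy* of $v_j$. Let $Y$ consist of $\Sigma$, $o$ and all copies. Both agents have $Y$ as their set of local states. The *rounds* are the following words of configurations:

- $(s,s)$, for each $s\in Y$;
- $(v_j',v_j)$, for each copy;
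- $(u_1,v_1')\cdots(u_k,v_k')$, for each rule;
- $r=(z,o)$.

Since copies are fresh, no configuration occurs twice in this list. Let $t^G$ follow each round to its end and then allow any round to begin. The initial configuration is $(o,o)$. This system has no deadlocks. Let $p$ say that $r$ occurs an even number of times.

**Lemma 10.** If $z$ survives in $\Delta$, then $p$ is locally $\emptyset$-eliminable.

*Proof.* Let $\psi$ map $\Delta$ to a finite group with $\psi(z)\ne1$. View $\psi$ as a morphism on $Y^*$ that sends $o$ to $1$ and each copy to the image of its original. The local automaton of agent $i$ stores $\psi(l_i(x))$.

The two projections of any round other than $r$ have the same image. Let $\chi(x)$ be the parity of the number of occurrences of $r$ in $x$. Since $\psi(z)$ is a central involution, at the end of each round we have
$$\psi(l_0(x))=\psi(z)^{\chi(x)}\,\psi(l_1(x)),$$
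and this determines $\chi(x)$. In the middle of a round, $g(x)$ determines the rest of the round, which contains no $r$. So $\mu(x)$ determines $\chi(x)$ at every state.

The parity on $[x,y]$ is $\chi(y)-\chi(x)$, plus one if $g(x)=r$. Hence $p$ is an endpoint variable. ∎

**Lemma 11.** If a formula without $C_\Gamma$ over the endpoint variables of a local monitor defines $p$, then $z$ survives in $\Delta$.

*Proof.* Take $\eta_0,\eta_1,\nu$ from Lemma 8. Let $\eta:Y^*\to M$ be the product of $\eta_0$ and $\eta_1$, with $M$ its image. Let
$$T=\{(\eta(l_0(\alpha)),\ \eta(l_1(\alpha)),\ \chi(\alpha)) : \alpha\text{ is a concatenation of rounds}\}.$$
This is a submonoid of $M\times M\times\mathbb Z_2$. By the rounds $(s,s)$, it contains $(f,f,0)$ for all $f\in M$.

It contains no triple $(e,e,1)$ with $e$ idempotent. For a corresponding $\alpha$, the codes $(o,o)\#\alpha^{\nu}$ and $(o,o)\#\alpha^{\nu+1}$ would disagree on $p$, contradicting Lemma 8.

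Fix an idempotent $e$ in the minimal ideal of $M$. Then $H=eMe$ is a group with identity $e$ [15]. The set $T'=T\cap(H\times H\times\mathbb Z_2)$ is a nonempty subsemigroup of a finite group, hence a subgroup. If $(f,f',\varepsilon)\in T$, then $(efe,ef'e,\varepsilon)\in T'$.

For $f,f'\in H$ put $f\approx f'$ iff $(f,f',0)\in T'$. This relation is reflexive. It is symmetric and transitive because, in $H\times H$,
$$(f',f)=(f',f')(f,f')^{-1}(f,f),\qquad (f,f'')=(f,f')(f',f')^{-1}(f',f'').$$

For $u,v\in Y^*$ define
$$u\equiv v\quad\text{iff}\quad e\,\eta(sut)\,e\approx e\,\eta(svt)\,e\ \text{ for all }s,t\in Y^*.$$
This is a congruence. It has finite index, since $\eta(u)=\eta(v)$ implies $u\equiv v$. We need two further properties.

First, the two projections of any round other than $r$ are congruent. To see this, surround the round by diagonal rounds spelling $s$ and $t$. So each copy is congruent to its original, and the two sides of each rule are congruent.

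Second, $zo^k\not\equiv o^{k+1}$ for every $k\geq0$. The word $r(o,o)^k$ puts $(e\eta(zo^k)e,\ e\eta(o^{k+1})e,\ 1)$ in $T'$. If the same triple with last entry $0$ were also in the group $T'$, their quotient $(e,e,1)$ would be too.

Now work in the finite monoid $M'=Y^*/{\equiv}$, where $o$ is central by the first property. Choose $j\ge1$ with $o^j$ idempotent. Then $o^jM'$ is a monoid with identity $o^j$. Map $s\in\Sigma$ to $s\,o^{2j-1}$ in this monoid. Each relator $\rho$ is mapped to
$$\rho\,o^{|\rho|(2j-1)}=o^{2j|\rho|}=o^j.$$
We obtain a monoid morphism from $\Delta$, whose image is a finite group. It sends $z$ to $zo^{2j-1}$, which by the second property differs from the identity $o^{2j}$. ∎

The system is computable from $w$. By Lemmas 9, 10 and 11, for every $F$ in the statement, $p$ is locally $F$-eliminable iff $w$ survives in $\Pi$. This proves Theorem 4. ∎

## E Proofs of Proposition 1 and Corollary 1

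*Proof of Proposition 1.* For the first claim, by Lemma 6 it suffices to show that formulas of depth at most one define flat sets. By Lemma 5, we need only consider $\langle B\rangle\psi$ and $\langle\bar O\rangle\psi$ with $\psi$ modality-free.

For each extended configuration $q$, the property "$q$ occurs strictly inside the interval" is regular and left-closed, hence flat. These properties, together with $pi$ and $\mu(x)$, determine $\langle B\rangle\psi$ at $[x,y]$. Together with $\{\mu(x'):x'<x\}$, which a monitor can record, they determine $\langle\bar O\rangle\psi$.

For the second claim, take one agent with a single configuration $a$, so that every monitor is local. Let $\lambda(p)$ be the sum of $(a^q)^*$ over the primes $q\le t$. It has size $O(t^2)$. Consider an eliminating monitor, restricted to its reachable states, and let $c$ be the length of its cycle.

Suppose a prime $q_0\le t$ does not divide $c$. Choose $k$ larger than the number of monitor states, divisible by $c$ and by all other primes up to $t$, but not by $q_0$. Then $a^k$ acts idempotently.

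Take $\nu$ from Lemma 8. Choose $j\ge\nu k$ congruent to $0$ modulo $q_0$ and to $1$ modulo the other primes up to $t$. Then $\#a^j$ satisfies $p$ and $\#a^{j+k}$ does not, contradicting Lemma 8. So $c$ is at least the product of the primes up to $t$, which is $2^{\Omega(t)}$. ∎

*Proof of Corollary 1.* Eliminate all variables by Theorem 1 with $X=B$, and replace $\langle D\rangle$ by $\langle B\rangle\langle E\rangle$. Introduce one homogeneous letter for each extended configuration $q$.

The formula $(pi\wedge q)\vee\langle B\rangle(pi\wedge q)$ says that the interval starts with $q$, and the same formula with $E$ says that it ends with $q$. So every endpoint variable is expressible in $BE$ under homogeneity, and $pi$ is $[B]\bot$.

A further $BE$ formula says that the interval spells an initial path of the extended system. It requires that every point carry exactly one letter, that the first letter be initial, and that every two-point subinterval be a transition.

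The given formula fails at some initial interval iff the conjunction of this formula with the negated translation is satisfiable over a finite homogeneous interval structure. The conjunction can be built in elementary time. Satisfiability of $BE$ over such structures is decidable in elementary time [6, Corollary 6]. ∎
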